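\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Indexability of age of information scheduling with no buffers, random arrivals and unreliable channels: A proof by telescoping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whittle's index policy is a standard tool for scheduling status updates so as to keep the Age of Information low, but it is defined only for indexable models. Ni\~no-Mora established threshold-indexability, with a closed-form index, for a model with no buffers, Bernoulli arrivals and unreliable channels. His result covers the discounted and average cost criteria, for nonnegative nondecreasing age costs that satisfy a summability condition, and its proof rests on the theory of partial conservation laws. We give a short, self-contained proof under the same assumptions. Telescoping Bellman's equation on each side of the current age shows that the index minus the transmission charge is a positive multiple of the saving from attempting a transmission. The multiplier has bounds that do not depend on the discount factor, so the average cost result follows by taking a limit. The proof requires no evaluation of threshold policies and no general indexability theorem.
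\end{abstract}

\noindent\textbf{Keywords:} Age of Information; restless bandits; Whittle index; indexability; Bellman's equation

\section{Introduction}

The \emph{Age of Information} (AoI) of a receiver is the time since its most recent update was generated~\cite{kaul}. When many receivers share a few channels, a scheduler must decide in every slot whose information to refresh.

\subsection{AoI Scheduling and Restless Bandits}

This scheduling problem is a restless multi-armed bandit problem. Whittle's heuristic~\cite{whittle} considers each user alone and imposes a charge on its transmission attempts. The \emph{index} of a state is the charge below which an attempt is worthwhile and above which it is not, and users are served in order of their indices. To apply the heuristic, one must show that such a critical charge exists, a property called \emph{indexability}, and one must compute it.

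\subsection{Related Prior Work}

For systems without buffers under the average criterion, Kadota et al.~\cite{kadota} obtained the index for linear costs with deterministic arrivals and unreliable channels. Hsu~\cite{hsu} did so for linear costs with random arrivals and reliable channels. Tripathi and Modiano~\cite{tripathi} treated nondecreasing costs with deterministic arrivals and unreliable channels. They use dynamic programming to locate the optimal threshold for each charge, and then derive indexability.

Ni\~no-Mora~\cite{nm23} allowed random arrivals, unreliable channels and nondecreasing costs together, under both criteria. His Propositions 3 and 4, with the index formulae in his Lemmas 6 and 13, are the result that we reprove. We know of no other proof for the full model. His argument computes the cost, the work and their marginal counterparts for all threshold policies, in fourteen lemmas and two appendices. It then invokes discounted and average versions of a verification theorem based on \emph{partial conservation laws} (PCLs)~\cite{nm01,nm06,nm20}.

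General results are also available for restart models. Akbarzadeh and Mahajan~\cite{am} give a sufficient condition for indexability in terms of restarts. Avrachenkov, Piunovskiy and Zhang~\cite{apz} obtain optimal threshold policies from monotonicity of the value function. In these restart models, the state that follows the active action has a fixed distribution, which is not so when a transmission can fail.

Several of our ingredients are standard. These are monotonicity of the value function, the expression of a policy's excess cost as a sum of one-step losses, and the vanishing discount method, which we use in the manner of Sennott~\cite{sennott}. Averaging out the arrival indicator is close to Hsu's use of the post-action age~\cite{hsu}. The view of indexability as an equality of signs is taken from~\cite{nm20,nm26}, where the signs are compared through identities for the marginal metrics of threshold policies.

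\subsection{Contributions over Prior Work}

The theorem and the index formula are due to Ni\~no-Mora. Our contribution is the proof, which simplifies his in three ways.
\begin{enumerate}
\item One identity for the optimal value function, equation~\eqref{eq:key}, yields indexability, the index formula and monotonicity of the index. It replaces both the evaluation of threshold policies and the PCL verification theorem.
\item The optimal threshold is never located. Negative charges, infinite thresholds and reliable channels need no separate analysis.
\item The same identity supplies the bound on relative values that the vanishing discount method requires, so the average criterion needs no new evaluation of costs.
\end{enumerate}
The proof covers history-dependent policies, and includes the elementary dynamic programming facts that it uses.

\subsection{Structure of the Paper}

Section~\ref{s:model} sets up the model, and Section~\ref{s:index} states the theorem. Sections~\ref{s:disc} and~\ref{s:avg} prove it for discounted and average costs, respectively. Section~\ref{s:further} recovers two further properties of the index, and Section~\ref{s:discussion} closes with some comments.

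\section{System Model and Single-User Subproblem}
\label{s:model}

In the model of~\cite{nm23}, a base station serves $N$ users through $M<N$ channels and discards any packet that is not delivered in its slot of arrival. Pricing the channel constraint separates the problem into one subproblem per user. Indexability is a property of these subproblems, so we fix one user.

The state in slot $t=0,1,\ldots$ is $Y(t)=(B(t),X(t))\in\{0,1\}\times\{1,2,\ldots\}$. Here $X(t)$ is the AoI, and $B(t)$ indicates a packet arrival, which has probability $\lambda\in(0,1]$. The controller chooses $A(t)\in\{0,1\}$ with $A(t)\le B(t)$, where $A(t)=1$ is a transmission attempt. An attempt succeeds with probability $\mu\in(0,1]$. All arrivals and channel outcomes are independent. After a success $X(t+1)=1$, and otherwise $X(t+1)=X(t)+1$. Given a charge $\nu\in\mathbb{R}$ per attempt, the cost of slot $t$ is
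\[
K(t)\triangleq c_{X(t)}+\nu A(t).
\]
Write $p\triangleq\lambda\mu$ and $q\triangleq1-p$. We use the conventions $0^0=1$ and $x^\pm=\max(\pm x,0)$. The following hypothesis, which is that of~\cite{nm23}, is in force throughout.

\begin{assumption}
\label{ass}
The costs $c_1,c_2,\ldots$ are nonnegative and nondecreasing, and $S\triangleq\sum_{j\ge1}q^{j-1}c_j<\infty$.
\end{assumption}

A policy $\pi$ may be randomized and history-dependent. From an initial state $y$, its discounted cost, for $0<\beta<1$, and its average cost are
\[
J_\beta^\pi(y)\triangleq\Ex_y^\pi\sum_{t=0}^\infty\beta^tK(t),
\qquad
\bar J^\pi(y)\triangleq\limsup_{T\to\infty}\frac1T\,\Ex_y^\pi\sum_{t=0}^{T-1}K(t).
\]
Either may be $+\infty$. Only finitely many states can be reached in a given number of slots, so all finite-horizon expectations below are finite.

For $k\in\{0,1,\ldots,\infty\}$, the \emph{$k$-policy} attempts a transmission in state $(1,i)$ exactly when $i>k$. These are the \emph{threshold policies}.

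\section{Indexability and the Index Formula}
\label{s:index}

Let $V_\beta\triangleq\inf_\pi J_\beta^\pi$, which Lemma~\ref{l:basic} shows to be finite. Conditioning on the first slot, after which there are at most four possible states, gives Bellman's equation
\begin{equation}
\label{eq:bell}
V_\beta(y)=\min_{a\le b}\big\{c_i+\nu a+\beta\,\Ex[V_\beta(Y(1))\mid y,a]\big\},\qquad y=(b,i).
\end{equation}
Under the discounted criterion, an action is \emph{optimal in state $y$} if it attains this minimum.

A single action need not affect the average cost. Under that criterion, as is customary, an action is \emph{optimal in state $y$} if it attains the minimum in the optimality equation
\begin{equation}
\label{eq:acoe}
\rho+h(y)=\min_{a\le b}\big\{c_i+\nu a+\Ex[h(Y(1))\mid y,a]\big\},\qquad y=(b,i),
\end{equation}
where $(\rho,h)$ is a vanishing discount limit of~\eqref{eq:bell}. Lemma~\ref{l:limit} shows that such limits exist and that they all give the same optimal actions.

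For $0<\beta\le1$, let $Z$ be a geometric random variable with $\Prob\{Z=l\}=(1-\beta q)(\beta q)^{l-1}$ for $l\ge1$, and define
\begin{equation}
\label{eq:m}
m_{\beta,i}\triangleq\mu\sum_{j=1}^i\beta^j\big(\Ex\,c_{i+Z}-c_j\big),\qquad i\ge1.
\end{equation}
With $C_{\beta,i}\triangleq\sum_{t\ge0}(\beta q)^tc_{i+t}$, we have $\Ex\,c_{i+Z}=(1-\beta q)C_{\beta,i+1}$. Thus~\eqref{eq:m} combines the two formulae of~\cite{nm23}:
\begin{align*}
m_{\beta,i}&=\mu\bigg[\frac{\beta(1-\beta^i)(1-\beta q)}{1-\beta}\,C_{\beta,i+1}-\sum_{j=1}^i\beta^jc_j\bigg]\quad(\beta<1),\\
m_{1,i}&=\mu\bigg[ip\,C_{1,i+1}-\sum_{j=1}^ic_j\bigg].
\end{align*}
These quantities are finite by Assumption~\ref{ass}, and $m_{\beta,i}\to m_{1,i}$ as $\beta\uparrow1$ by monotone convergence of the series.

\begin{theorem}
\label{t:main}
Let Assumption~\ref{ass} hold. Put $m_i=m_{\beta,i}$ under the $\beta$-discounted criterion and $m_i=m_{1,i}$ under the average criterion. Under either criterion, and for every $\nu\in\mathbb{R}$:
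\begin{enumerate}[label=\textup{(\alph*)}]
\item In state $(1,i)$, attempting is optimal if and only if $m_i\ge\nu$, and not attempting is optimal if and only if $m_i\le\nu$.
\item The sequence $m_i$ is nondecreasing.
\item A policy that takes only optimal actions is optimal from every initial state.
\item A policy is not optimal from $y$ if, started there, it uses some state and nonoptimal action with positive probability \textup{(}discounted criterion\textup{)}, or with positive lower limiting expected frequency \textup{(}average criterion\textup{)}.
\end{enumerate}
\end{theorem}

Part (a) says that the model is indexable with Whittle index $m_i$. By (a)--(c), the $k$-policy with $k=\#\{i:m_i\le\nu\}$ is optimal, so the model is \emph{threshold-indexable}. This policy is stationary, so the conclusion also holds within the stationary class used in~\cite{nm23}.

\section{Indexability Analysis: Discounted Cost Criterion}
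\label{s:disc}

In this section $0<\beta<1$ and $\nu$ are fixed, and we write $V$ for $V_\beta$.

\subsection{The Value Function and the Saving from an Attempt}

Let $v_i\triangleq(1-\lambda)V(0,i)+\lambda V(1,i)$ be the optimal cost at age $i$ before the arrival is revealed.

\begin{lemma}
\label{l:basic}
The function $V(b,i)$ is finite, at least $-|\nu|/(1-\beta)$, and nondecreasing in $i$. Moreover,
\begin{equation}
\label{eq:growth}
v_i\le C_{\beta,i}+\frac{S+|\nu|}{1-\beta}.
\end{equation}
\end{lemma}

\begin{proof}
The lower bound holds because $K(t)\ge-|\nu|$.

Start at age $i$ before the arrival is revealed, and attempt whenever possible. Each slot then brings a success independently with probability $p$. So $X(t)$ equals $i+t$ with probability $q^t$, and equals $j\le t$ with probability $pq^{j-1}$. Hence $\Ex\,c_{X(t)}\le q^tc_{i+t}+S$, which gives~\eqref{eq:growth}. From any state, idling once and then following this policy has finite cost, so $V$ is finite.

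Finally, a controller starting from $(b,i)$ can imitate any policy started from $(b,i+1)$, using the same arrivals and channel outcomes. It pays the same charges and its age is never larger. Thus $V(b,i)\le V(b,i+1)$.
\end{proof}

Define the \emph{saving from an attempt} at age $i$ by
\[
d_i\triangleq\beta\mu(v_{i+1}-v_1)-\nu,\qquad i\ge0,
\]
where $i=0$ is included for convenience. Since $(\beta q)^iC_{\beta,i}$ is the tail of a convergent series, Lemma~\ref{l:basic} gives
\begin{equation}
\label{eq:dfacts}
-\nu=d_0\le d_1\le d_2\le\cdots,
\qquad
\lim_{l\to\infty}(\beta q)^ld_{i+l}=0\quad\text{for each }i.
\end{equation}
The expression in braces in~\eqref{eq:bell} equals $c_i+\beta v_{i+1}-ad_i$. So in state $(1,i)$ attempting is optimal if and only if $d_i\ge0$, and not attempting is optimal if and only if $d_i\le0$. Also,
\begin{equation}
\label{eq:v}
V(b,i)=c_i+\beta v_{i+1}-bd_i^+,
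\qquad
v_i=c_i+\beta v_{i+1}-\lambda d_i^+.
\end{equation}

\subsection{The Sign Identity}

The next lemma is the core of the proof.

\begin{lemma}
\label{l:key}
For each $i\ge1$,
\begin{equation}
\label{eq:key}
m_{\beta,i}-\nu=d_i+p\sum_{j=1}^i\beta^j\big(d_i-d_j^++\Ex\,d_{i+Z}^-\big).
\end{equation}
Consequently, $m_{\beta,i}-\nu=\theta d_i$ for some $\theta\in[1,1+ip]$.
\end{lemma}

\begin{proof}
Multiply the second equation in~\eqref{eq:v}, at age $j\ge1$, by $\mu$, and express $v_j$ and $v_{j+1}$ through $d_{j-1}$ and $d_j$. With $\kappa\triangleq(1-\beta)(\mu v_1+\nu/\beta)$, this gives
\begin{equation}
\label{eq:two}
\mu c_j-\kappa
=\frac{d_{j-1}}{\beta}-d_j+pd_j^+
=\frac{d_{j-1}}{\beta}-qd_j+pd_j^-.
\end{equation}
The first form telescopes over the ages $j\le i$ with weights $\beta^j$. The second telescopes over the ages $j=i+l$, $l\ge1$, with weights $\Prob\{Z=l\}$. Using~\eqref{eq:dfacts} for the boundary terms, we obtain
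\begin{align}
\sum_{j=1}^i\beta^j(\mu c_j-\kappa)&=-\nu-\beta^id_i+p\sum_{j=1}^i\beta^jd_j^+,\label{eq:past}\\
\mu\,\Ex\,c_{i+Z}-\kappa&=\Big(\frac{1-\beta}{\beta}+p\Big)d_i+p\,\Ex\,d_{i+Z}^-.\label{eq:future}
\end{align}
Multiply~\eqref{eq:future} by $\sum_{j=1}^i\beta^j$ and subtract~\eqref{eq:past}. The unknown $\kappa$ cancels, leaving $m_{\beta,i}$ on the left. Since $\frac{1-\beta}{\beta}\sum_{j=1}^i\beta^j=1-\beta^i$, the result is~\eqref{eq:key}.

Now use that $d$ is nondecreasing. If $d_i\ge0$, then $d_{i+Z}^-=0$ and $0\le d_j^+\le d_i$ for $j\le i$. If $d_i\le0$, then $d_j^+=0$ for $j\le i$ and $0\le d_{i+Z}^-\le-d_i$. In both cases, each term in parentheses in~\eqref{eq:key} lies between $0$ and $d_i$, which proves the last claim.
\end{proof}

\subsection{Threshold-Indexability}

It remains to pass from actions to policies. Let $\Delta_\beta(y,a)\ge0$ be the amount by which the expression in braces in~\eqref{eq:bell} exceeds its minimum.

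\begin{lemma}
\label{l:loss}
For every policy $\pi$ and state $y$,
\[
J_\beta^\pi(y)=V(y)+\Ex_y^\pi\sum_{t=0}^\infty\beta^t\Delta_\beta(Y(t),A(t)).
\]
\end{lemma}

\begin{proof}
Given the history up to and including $A(t)$, the conditional mean of $K(t)+\beta V(Y(t+1))$ is $V(Y(t))+\Delta_\beta(Y(t),A(t))$. Summing with weights $\beta^t$ gives
\[
\Ex_y^\pi\bigg[\sum_{t<T}\beta^tK(t)+\beta^TV(Y(T))\bigg]=V(y)+\Ex_y^\pi\sum_{t<T}\beta^t\Delta_\beta(Y(t),A(t)).
\]
The left side is at most $J_\beta^\pi(y)$, by the definition of $V$. Its lower limit as $T\to\infty$ is at least $J_\beta^\pi(y)$, because $V$ is bounded below. Letting $T\to\infty$ proves the claim.
\end{proof}

\begin{proposition}
\label{p:disc}
Theorem~\ref{t:main} holds under the discounted criterion.
\end{proposition}

\begin{proof}
By Lemma~\ref{l:key}, $d_i$ and $m_{\beta,i}-\nu$ have the same sign, which is (a). For (b), take $\nu=m_{\beta,i}$. Then $d_{i+1}\ge d_i=0$, and so $m_{\beta,i+1}\ge\nu$. Parts (c) and (d) are immediate from Lemma~\ref{l:loss}.
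\end{proof}

\section{Indexability Analysis: Average Cost Criterion}
\label{s:avg}

We keep $\nu$ fixed and let $\beta\uparrow1$, now writing $v_{\beta,i}$ and $d_{\beta,i}$ for $v_i$ and $d_i$.

\subsection{The Vanishing Discount Limit}

\begin{lemma}
\label{l:limit}
There is a sequence $\beta\uparrow1$ along which, for all $y$, the finite limits
\[
\rho=\lim\,(1-\beta)v_{\beta,1},\qquad h(y)=\lim\,\big(V_\beta(y)-v_{\beta,1}\big)
\]
exist. For any such sequence, $h$ is bounded below, $(\rho,h)$ solves~\eqref{eq:acoe}, and the minimizing actions in~\eqref{eq:acoe} are those described in Theorem~\ref{t:main}\textup{(a)}.
\end{lemma}

\begin{proof}
Lemma~\ref{l:basic} gives $(1-\beta)|v_{\beta,1}|\le2S+|\nu|$, and Lemma~\ref{l:key} gives $|d_{\beta,i}|\le|m_{\beta,i}-\nu|$. Hence, by~\eqref{eq:v},
\[
V_\beta(b,i)-v_{\beta,1}=c_i+\frac{d_{\beta,i}+\nu}{\mu}-(1-\beta)v_{\beta,1}-bd_{\beta,i}^+
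\]
stays bounded as $\beta\uparrow1$, for each $(b,i)$. A diagonal argument provides the sequence.

Along any such sequence, monotonicity of $V_\beta$ gives $h(b,i)\ge h(b,1)$, so $h$ is bounded below. Subtract $\beta v_{\beta,1}$ from both sides of~\eqref{eq:bell} and take limits. Each expectation has at most four terms, so we obtain~\eqref{eq:acoe}. The saving from an attempt in state $(1,i)$ in~\eqref{eq:acoe} is $\bar d_i=\lim d_{\beta,i}$. The interval $[1,1+ip]$ in Lemma~\ref{l:key} does not depend on $\beta$, so $m_{1,i}-\nu=\theta\bar d_i$ for some $\theta$ in that interval. Thus $\bar d_i$ and $m_{1,i}-\nu$ have the same sign.
\end{proof}

\subsection{Threshold-Indexability}

We need the Abelian inequalities: if a real sequence $x_t$ is bounded below and $\bar x_T\triangleq T^{-1}\sum_{t<T}x_t$, then all limit points of $(1-\beta)\sum_t\beta^tx_t$ as $\beta\uparrow1$ lie between $\liminf\bar x_T$ and $\limsup\bar x_T$. Indeed, this sum is the average of the $\bar x_T$ with weights $(1-\beta)^2T\beta^{T-1}$, each of which tends to zero.

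\begin{proposition}
\label{p:avg}
Theorem~\ref{t:main} holds under the average criterion.
\end{proposition}

\begin{proof}
Part (a) is in Lemma~\ref{l:limit}, and (b) follows from the discounted case by letting $\beta\uparrow1$.

If $\pi$ takes only optimal actions, summing~\eqref{eq:acoe} along its trajectory gives
\[
\Ex_y^\pi\sum_{t<T}K(t)=T\rho+h(y)-\Ex_y^\pi h(Y(T))\le T\rho+h(y)-\inf h.
\]
Hence $\bar J^\pi(y)\le\rho$.

Now let $\pi$ be arbitrary. Fix a feasible state--action pair $(y',a')$, and put
\[
x_t=\Prob_y^\pi\{Y(t)=y',\,A(t)=a'\},\qquad\varphi=\liminf_{T\to\infty}\bar x_T.
\]
By Lemma~\ref{l:loss},
\[
(1-\beta)J_\beta^\pi(y)\ge(1-\beta)V_\beta(y)+\Delta_\beta(y',a')\,(1-\beta)\sum_{t\ge0}\beta^tx_t.
\]
Along the sequence of Lemma~\ref{l:limit}, $(1-\beta)V_\beta(y)\to\rho$, and $\Delta_\beta(y',a')$ tends to the corresponding excess $\Delta(y',a')\ge0$ in~\eqref{eq:acoe}. Applying the Abelian inequalities to $\Ex_y^\pi K(t)$ and to $x_t$ yields
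\[
\bar J^\pi(y)\ge\rho+\Delta(y',a')\,\varphi.
\]
So $\rho$ is the minimum average cost, and (c) and (d) follow.
\end{proof}

This completes the proof of Theorem~\ref{t:main}.

\section{Marginal Productivity and Dependence on the Arrival Rate}
\label{s:further}

We recover two more statements of~\cite{nm23}. Neither was needed above.

\subsection{Agreement with the Marginal Productivity Index}

Suppose that the $k$-policy, with $k$ finite, is followed from slot $1$ on. Let $f_i^k$ be the discounted age cost saved by attempting initially in state $(1,i)$ rather than idling, and let $g_i^k$ be the resulting increase in the discounted number of attempts. In~\cite{nm23}, the Whittle index is presented as the \emph{marginal productivity} (MP) index $f_i^i/g_i^i$. Under the average criterion, $f_i^i$ and $g_i^i$ are replaced by their limits as $\beta\uparrow1$.

\begin{proposition}
For $0<\beta<1$, $i\ge1$ and finite $k\ge0$, we have $g_i^k\ge1/(1+kp)$. Under either criterion, the MP index equals $m_i$.
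\end{proposition}

\begin{proof}
Let $G_j$ be the expected discounted number of attempts of the $k$-policy from age $j$, before the arrival is revealed. It takes a common value $G$ for $j>k$, and $G_j=\beta^{k+1-j}G$ for $j\le k$. Therefore
\[
g_i^k=1-\beta\mu(G_{i+1}-G_1)\ge g_k^k=1-\beta\mu(1-\beta^k)G.
\]
The equation $G=\lambda+\beta(pG_1+qG)$ says that $(1-\beta)G=\lambda g_k^k$. Eliminating $G$ gives $g_k^k=1/(1+p\sum_{j=1}^k\beta^j)$, which proves the bound.

At $\nu=m_{\beta,i}$, the $i$-policy is optimal by Theorem~\ref{t:main}, and so $f_i^i-\nu g_i^i=d_i=0$. Hence $f_i^i/g_i^i=m_{\beta,i}$. Since $g_i^i\to1/(1+ip)>0$ as $\beta\uparrow1$, the average case follows.
\end{proof}

\subsection{Monotonicity in the Arrival Rate}

\begin{proposition}
For fixed $\mu$, $i$ and $0<\beta\le1$, the index $m_{\beta,i}$ is nonincreasing in $\lambda$ over the range where Assumption~\ref{ass} holds.
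\end{proposition}

\begin{proof}
In~\eqref{eq:m}, only the law of $Z$ depends on $\lambda$. The tail $\Prob\{Z>l\}=(\beta q)^l$ is nonincreasing in $\lambda$, and $c$ is nondecreasing.
\end{proof}

\section{Discussion}
\label{s:discussion}

The proof rests on the two ways of writing Bellman's equation in~\eqref{eq:two}. One telescopes over ages up to the current one, and the other over later ages. The index is the combination of costs in which the unknown constant $\kappa$ cancels, so the argument produces the formula as well as verifying it. Monotonicity of the value function then fixes the sign of what remains.

The argument uses that every success returns the age to the same value. This fails in models with buffers, where a delivered packet may already be old, and we make no claim about such models. For the model treated here, the general PCL theory can be bypassed.

\begin{thebibliography}{99}

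\bibitem{kaul} S. Kaul, R. Yates and M. Gruteser. Real-time status: How often should one update? In \emph{Proc. IEEE INFOCOM}, 2012, 2731--2735.

\bibitem{whittle} P. Whittle. Restless bandits: Activity allocation in a changing world. \emph{J. Appl. Probab.} 25A (1988), 287--298.

\bibitem{kadota} I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh and E. Modiano. Scheduling policies for minimizing age of information in broadcast wireless networks. \emph{IEEE/ACM Trans. Netw.} 26 (2018), 2637--2650.

\bibitem{hsu} Y.-P. Hsu. Age of information: Whittle index for scheduling stochastic arrivals. arXiv:1801.03422, 2018.

\bibitem{tripathi} V. Tripathi and E. Modiano. A Whittle index approach to minimizing functions of age of information. arXiv:1908.10438, 2019.

\bibitem{nm23} J. Ni\~no-Mora. Age of information cost minimization with no buffers, random arrivals and unreliable channels: A PCL-indexability analysis. \emph{Mathematics} 11 (2023), 4394. Statement numbers refer to arXiv:2601.13130.

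\bibitem{nm01} J. Ni\~no-Mora. Restless bandits, partial conservation laws and indexability. \emph{Adv. Appl. Probab.} 33 (2001), 76--98.

\bibitem{nm06} J. Ni\~no-Mora. Restless bandit marginal productivity indices, diminishing returns, and optimal control of make-to-order/make-to-stock $M/G/1$ queues. \emph{Math. Oper. Res.} 31 (2006), 50--84.

\bibitem{nm20} J. Ni\~no-Mora. A verification theorem for threshold-indexability of real-state discounted restless bandits. \emph{Math. Oper. Res.} 45 (2020), 465--496.

\bibitem{am} N. Akbarzadeh and A. Mahajan. Conditions for indexability of restless bandits and an $\mathcal{O}(K^3)$ algorithm to compute Whittle index. arXiv:2008.06111, 2020.

\bibitem{apz} K. Avrachenkov, A. Piunovskiy and Y. Zhang. Threshold structure of optimal policies in restart POMDPs. arXiv:2608.10936, 2026.

\bibitem{sennott} L. I. Sennott. Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs. \emph{Oper. Res.} 37 (1989), 626--633.

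\bibitem{nm26} J. Ni\~no-Mora. Threshold-indexability of restless bandits with real interval state spaces: A performance-metric verification framework and long-run average analysis. arXiv:2607.22557, 2026.

\end{thebibliography}

\end{document}
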